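# Markov Chain Monte Carlo in Approximate Bayesian Computation at Zero Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns Metropolis–Hastings samplers for approximate Bayesian computation (ABC) with the product Cauchy kernel. Their acceptance ratio is well defined when the tolerance $\epsilon$ is zero, although their target is not. Under boundedness and continuity assumptions, we prove that the law of the parameter still converges, to a limit that does not depend on the starting point. The same limit appears at positive tolerance for all run lengths $1\ll t\ll\epsilon^{-n}$, where $n$ is the number of data coordinates simulated per move. In general this limit is not the posterior. For given proposals it is determined by the prior times the *squared* likelihood, and for a random walk with step size $\sigma$ it is within $\mathcal O(\sigma)$ of that distribution. Closed-form examples are given.

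## 1 Introduction

We study Bayesian models whose likelihood can be simulated from but not evaluated. ABC replaces the posterior by a distribution on parameters and pseudo-data, in which a kernel with tolerance $\epsilon>0$ penalizes the distance between pseudo-data and data. This distribution is often sampled by Markov chain Monte Carlo (MCMC), following [13].

Jasra, Jo, Nott, Shoemaker and Tempone [9] develop a multilevel method for ABC along a decreasing sequence of tolerances. They use a product of Cauchy kernels and, in their simulations, single-site Metropolis–Hastings moves. They point out that the moves must be iterated more often as $\epsilon$ falls. With their kernel, the tolerance enters the acceptance ratio only through factors
$$
\frac{\epsilon^2+(y-u)^2}{\epsilon^2+(y-u')^2},
$$
where $y$ is an observation and $u,u'$ are the current and proposed pseudo-observations. One can therefore set $\epsilon=0$ and run the same program. What does it sample?

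The answer is not clear in advance. At $\epsilon=0$ the invariant measure has infinite mass, so the usual ergodic theory supplies no limit. On the other hand, the pseudo-data approach the data, which suggests that the parameter might converge in law to the exact posterior, with no tolerance to tune.

We show that the parameter does converge in law, and that the sampler counts the data twice. Write $\pi$ for the prior and $L$ for the likelihood. For given proposals, the limit depends on the model only through $\pi L^2$. It is proportional to $\pi L^2$ when the proposals are reversible for that density, and nearly so for a random walk with small steps. The mechanism is as follows. Doubling $L(\theta)$ has the same effect on the rare close simulations as halving their discrepancy. The Cauchy tail turns this into a factor of four in the weight, which the chain cannot distinguish from a factor of four in the prior. Because the kernel is a product, the exponent is two in every dimension. At a small positive tolerance, the same limit governs the whole period before equilibrium.

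Convergence theory for ABC-MCMC and pseudo-marginal chains [2, 3, 11] bounds the distance to a proper invariant distribution. Other work lowers the tolerance by annealing [1], or inflates it and corrects afterwards [15]. It is also known that a chain with an improper target can appear well behaved [8]. We know of no earlier result that identifies what ABC-MCMC samples at zero tolerance or before equilibrium.

The closest work is in statistical physics. With no parameter and one observation, our chain is a Metropolis version of the trap model of Barrat and Mézard [4] at half the glass temperature. This is where Bertin [5] found a cross-over between two kinds of ageing. The idea that the discrepancy has a self-similar scaling limit comes from that literature. The transition probabilities of the independence sampler are also explicit [12, 14]. Our contribution is the limit theorem for a parameter coupled to one or several such traps, and the identification of its bias.

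Section 2 defines the approximation and the sampler. Section 3 describes a limiting process and states the results. Section 4 works out examples, including the state-space sampler of [9], and Section 5 lists some open points. All proofs are in the appendix.

## 2 MCMC for ABC

### 2.1 ABC Approximation

Let $\theta=(w_1,\dots,w_B)\in\Theta=\mathsf W_1\times\dots\times\mathsf W_B$. Each $\mathsf W_i$ is a Polish space with a reference probability measure $dw_i$, and $\pi$ is the prior density. The data consist of $B$ blocks $y_i\in\mathbb R^n$, which are independent given $\theta$ and have Lebesgue densities $g_i(\cdot|w_i)$. Put $L_i(w)=g_i(y_i|w)$ and $L(\theta)=\prod_iL_i(w_i)$. The posterior and its counterpart with squared likelihood are
$$
\eta_\infty(d\theta)\propto\pi(\theta)L(\theta)\,d\theta,\qquad \tilde\eta(d\theta)\propto\pi(\theta)L(\theta)^2\,d\theta .
$$
For $\epsilon>0$, the kernel of [9] is
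$$
K_\epsilon(y_i,u_i)=\frac{\epsilon^{2n}}{D_\epsilon(u_i)^2},\qquad D_\epsilon(u_i)=\prod_{j=1}^n\{\epsilon^2+(y_{ij}-u_{ij})^2\}^{1/2},
$$
and the ABC approximation is
$$
\eta_\epsilon(d\theta,du)\propto\pi(\theta)\prod_{i=1}^BK_\epsilon(y_i,u_i)g_i(u_i|w_i)\,d\theta\,du .
$$

### 2.2 MCMC Kernel

Move $i$ draws $w'$ from a density $q_i(\theta,\cdot)$ and then $u'$ from $g_i(\cdot|w')$. Let $\theta'$ be $\theta$ with $w_i$ replaced by $w'$. The pair $(w',u')$ replaces $(w_i,u_i)$ with probability
$$
\min\Big\{1,\ \rho_i(\theta,w')\frac{D_\epsilon(u_i)^2}{D_\epsilon(u')^2}\Big\},\qquad 
\rho_i(\theta,w')=\frac{\pi(\theta')q_i(\theta',w_i)}{\pi(\theta)q_i(\theta,w')} .
\tag{1}
$$
A sweep performs moves $1,\dots,B$ in order, and $\theta_t$ denotes the parameter after $t$ sweeps. The case $B=1$ is ordinary ABC-MCMC. The case $n=1$ includes the single-site sampler of [9, Section 4.1].

The chain starts from a fixed state with $u_{ij}\ne y_{ij}$ for all $i,j$. Then (1) is almost surely well defined for every $\epsilon\ge0$. We write $\|\cdot\|$ for the total variation norm.

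## 3 MCMC for ABC at Zero Tolerance

### 3.1 Approach

Our assumptions are in the spirit of the compact setting of [9].

**(A1)** The densities $\pi,q_1,\dots,q_B$ are bounded above and bounded away from zero.

**(A2)** Each $g_i(u|w)$ is bounded and vanishes for $u$ outside a fixed bounded set. Moreover, $g_i(u|w)\to L_i(w)$ as $u\to y_i$, uniformly in $w$, and $\int L_i(w)\,dw>0$.

In a run of $t$ sweeps, we measure time in units of $t$. We measure the discrepancy $D_\epsilon(u_i)$ on the scale of the smallest discrepancy among $t$ simulations, and call the result $r_i$. The rescaled chain will be shown to approach a jump process $(\vartheta_s,R_s)_{s\ge0}$ on $\mathsf X=\Theta\times(0,\infty)^B$. From $x=(\theta,r)$, block $i$ of this process jumps to $(w',r')$ at rate
$$
J_i(x;dw',dr')=\tfrac12\,q_i(\theta,w')L_i(w')\min\Big\{1,\ \rho_i(\theta,w')\frac{r_i^2}{r'^2}\Big\}\,dw'\,dr' .
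\tag{2}
$$
The total rate of block $i$ is of order $r_i$, so explosion has to be ruled out. Let $\mathsf X_0$ be the set of starting points from which the process almost surely does not explode.

**Proposition 3.1.** *Assume (A1–2). The complement of $\mathsf X_0$ is null for $L(\theta)\,d\theta\,dr$. There is a probability measure $\Xi$ on $\mathsf X$ such that, from every starting point in $\mathsf X_0$, the law of $(\vartheta_s,(1+s)R_s)$ converges to $\Xi$ in total variation as $s\to\infty$.*

Let $\nu$ be the $\theta$-marginal of $\Xi$. By (2), it depends on the simulator only through $L_1,\dots,L_B$.

### 3.2 Some Analysis

The first main result describes the sampler itself. The tolerance is constant within a run but may depend on the length of the run. The choice $\epsilon\equiv0$ is allowed.

**Proposition 3.2.** *Assume (A1–2), and let $t\to\infty$ with $\epsilon=\epsilon(t)\to0$.*

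1. *If $t\epsilon^n\to0$, then $\|\mathbb P(\theta_t\in\cdot)-\nu\|\to0$. Moreover, let $a\in(0,1)$ and $\nu(A)>0$. The probability that the parameter stays at a single point of $A$ from sweep $\lfloor at\rfloor$ to sweep $t$ has a positive lower limit.*
2. *If $t\epsilon^n\to\infty$, then $\|\mathbb P(\theta_t\in\cdot)-\eta_\infty\|\to0$.*

Thus the law of $\theta_t$ settles twice, first at $\nu$ and later at the posterior. At the first stage it has already forgotten the starting point. Agreement in law between runs with different starting points, or different lengths, therefore does not show that equilibrium has been reached. The second assertion of part 1 shows that time averages within a single run remain random at that stage.

The second main result identifies $\nu$.

**Proposition 3.3.** *Assume (A1–2). In parts 2–4, assume also that each $L_i$ is bounded away from zero.*

1. *If $B=1$ and $q_1(\theta,\cdot)=q(\cdot)$ does not depend on $\theta$, then*
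$$\nu(d\theta)\propto\sqrt{q(\theta)\pi(\theta)}\,L(\theta)\,d\theta .$$
2. *The law $\nu$ is determined by the proposals $q_1,\dots,q_B$ and by $\tilde\eta$.*
3. *If every proposal is reversible with respect to $\tilde\eta$, then $\nu=\tilde\eta$.*
4. *Let each $\mathsf W_i$ be the torus $\mathbb T^d$, let $\pi$ and the $L_i$ be twice continuously differentiable, and propose $w'=w_i+\sigma N$ with $N$ standard Gaussian. There is a constant $C$, independent of $\sigma\in(0,1]$, such that*
$$\|\nu-\tilde\eta\|\le C\sigma .$$

Part 2 shows that bias is the rule for any fixed proposals. Let $a_i(w_i)$ be functions bounded above and away from zero. Replace $L_i$ by $a_iL_i$ and $\pi$ by a multiple of $\pi/\prod_ia_i^2$. This leaves $\nu$ unchanged and divides the posterior density by $\prod_ia_i$, up to normalization. At most one of the resulting posteriors can equal $\nu$.

By part 1, the independence sampler that proposes from the prior converges to the exact posterior with no tolerance at all. When $L$ is bounded away from zero, the one that proposes from the exact posterior converges to the law proportional to $\pi L^{3/2}$.

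## 4 Examples

### 4.1 Circular Location Model

Take $B=n=1$ and $\theta\in\mathbb T$. Let the simulator return an angle with density proportional to $e^{\kappa\cos(u-\theta)}$, recorded in an interval centred at the observation $y=0$.

Under a uniform prior, the posterior is von Mises with concentration $\kappa$. By part 4 of Proposition 3.3, the limit of the random walk sampler is within $\mathcal O(\sigma)$ of the von Mises law with concentration $2\kappa$. For large $\kappa$, this law has about half the posterior variance, and its central 95% interval has posterior probability about 83%.

Under the prior proportional to $e^{-2\kappa\cos\theta}$, the posterior is proportional to $e^{-\kappa\cos\theta}$. Here $\tilde\eta$ is uniform, so part 3 shows that $\nu$ is exactly uniform for every $\sigma$.

### 4.2 State-Space Model

Let $n=1$, $g_i=g$ and $\pi(\theta)=\prod_{i=1}^Bh(w_i|w_{i-1})$, where $h(\cdot|w_0)$ stands for the initial density. The sampler of [9, Section 4.1] has $q_i(\theta,w')=h(w'|w_{i-1})$. Proposition 3.2 applies if $h$ is bounded above and away from zero and $g$ satisfies (A2). The first stage is then $1\ll t\ll1/\epsilon$, for any fixed number of observations.

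For a closed form, let the state space be finite and let $B$ be even. Suppose that each even observation identifies its state, so that $g(y_i|w)>0$ only for $w=w_i^*$. Start the process (2) with the even states at these values. They never change, and the odd blocks evolve as independent copies of the one-block process with independence proposals. By part 1 of Proposition 3.3, the odd states are independent under $\nu$, with laws proportional to
$$
h(w_i|w_{i-1}^*)\,g(y_i|w_i)\,h(w_{i+1}^*|w_i)^{1/2}.
$$
The filtering law has exponent $0$ on the last factor and the smoothing law has exponent $1$. The sampler converges to their normalized geometric mean.

For instance, take $B=2$, states $\{0,1\}$, a uniform initial law, and probability $9/10$ of remaining in the same state. Let $g(\cdot|w)$ be uniform on $[w,w+2]$ and let $y=(3/2,5/2)$. The posterior probability of $w_1=1$ is $9/10$, whereas its probability under $\nu$ is $3/4$.

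## 5 Summary

With the product Cauchy kernel, ABC-MCMC has a limit law at zero tolerance, and this law is governed by the squared likelihood. The result concerns unweighted chains from a fixed starting point. It does not affect the consistency of sequential Monte Carlo samplers, which reweight between tolerances.

Several questions remain. We have given no rate in $t$, and in part 4 of Proposition 3.3 the limit in $t$ is taken before $\sigma$ is made small. We have not described the cross-over in which $t\epsilon^n$ has a finite positive limit. Unbounded parameter spaces would need further estimates. So would tails heavier than Cauchy, for which our non-explosion argument fails.

## A Proof of Proposition 3.1

Throughout the appendix, $c$ and $C$ are positive constants that may change from line to line. By (A1–2), block $i$ jumps at total rate at most $Cr_i$. From any state, it jumps into $\{r'\le z\}$ at rate at most $Cz$.

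**Non-explosion.** We use the standard recurrence test for Dirichlet forms [6], and include its short proof. The rates (2) are reversible for
$$
\mu(dx)=\pi(\theta)L(\theta)\,d\theta\prod_ir_i^{-2}dr_i .
$$
Fix $\delta\in(0,1)$. Restrict the process to $\mathsf G_\delta=\{\min_ir_i\ge\delta\}$ by suppressing the jumps that leave this set. On $\mathsf G_\delta$ the measure $\mu$ is finite. The Dirichlet form of the restricted process is
$$
\mathcal E(f)=\tfrac12\sum_i\iint_{\mathsf G_\delta^2}\mu(dx)J_i(x;dx')\{f(x')-f(x)\}^2 .
$$

Put $f_k=\prod_i(1-k^{-1}\log^+r_i)^+$. A jump of block $i$ changes $f_k$ by at most $k^{-1}|\log(r'/r_i)|$, and changes it only if $\min(r_i,r')\le e^k$. Also, $\int J_i(x;dw',dr')\log^2(r'/r_i)\le Cr_i$. Hence, by reversibility,
$$
\mathcal E(f_k)\le \frac{C_\delta}{k^2}\int_\delta^{e^k}\frac{dr}{r}\longrightarrow0 .
$$

Let $\tau_k$ be the exit time from $\{\max_ir_i\le e^k\}$, and let $\mathcal L_k$ be the generator of the process killed at that time. This operator is bounded, self-adjoint and non-positive in $L^2(\mu)$. Therefore
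$$
\int_{\mathsf G_\delta}\mathbb E_x[1-e^{-\tau_k}]\,\mu(dx)=\langle1,(I-\mathcal L_k)^{-1}1\rangle\ \ge\ 2\langle1,f_k\rangle-\langle f_k,f_k\rangle-\mathcal E(f_k)\longrightarrow\mu(\mathsf G_\delta).
$$
The explosion time is at least $\tau_k$. It is thus almost surely infinite from $\mu$-almost every point of $\mathsf G_\delta$.

The suppressed jumps have total rate at most $C\delta$. From almost every point of $\mathsf G_\delta$, the original process therefore explodes by time $s$ with probability at most $C\delta s$. Letting $\delta\to0$ along a sequence proves the first assertion.

**Scaling.** The process is self-similar in the sense of [10]. Indeed, by (2), if it starts from $(\theta,r)$, then $(\vartheta_{as},aR_{as})_{s\ge0}$ is the process started from $(\theta,ar)$. For $a\ge1$, let $P_a(x,\cdot)$ be the law of $(\vartheta_{a-1},aR_{a-1})$ when the process starts from $x$. These are Markov kernels on $\mathsf X_0$, and $P_aP_b=P_{ab}$.

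**Ergodicity.** We use Harris' theorem in the following form [7]. Suppose that $PV\le\gamma V+C$ for a finite function $V\ge0$ and some $\gamma<1$. Suppose also that on each sublevel set of $V$, the measures $P(x,\cdot)$ dominate a common non-zero measure. Then $P$ has a unique invariant probability measure, and $P^k(x,\cdot)$ converges to it in total variation for every $x$.

Take $V(x)=\sum_ir_i^{-1/2}$. The probability that block $i$ jumps into $\{r'\le z\}$ by time $1$ is at most $Cz$. Thus $\mathbb E_x[R_{1,i}^{-1/2}]\le r_i^{-1/2}+C$, which gives $P_2V\le2^{-1/2}V+C$.

Each sublevel set of $V$ lies in some $\mathsf G_\delta$. Let $\kappa_i$ be the probability measure proportional to $L_i(w)\,dw\,\mathbf 1_{[1,2]}(r)\,dr$. On $\mathsf G_\delta$ we have $J_i(x;\cdot)\ge c_\delta\kappa_i$. Until it leaves $\mathsf G_\delta$, the process can therefore be built from two kinds of jumps. Independent Poisson clocks of rate $c_\delta$ reset block $i$ to an independent draw from $\kappa_i$, and residual jumps occur at rates $J_i-c_\delta\kappa_i$.

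With probability $(c_\delta e^{-c_\delta})^B$, every clock rings exactly once in $[0,1]$. Condition on the clocks and the draws. The residual jumps that leave $\mathsf G_\delta$, or that move a block already reset, have total rate at most $C$. With probability at least $e^{-C}$, none of them occurs. Hence
$$
\mathbb P_x\{(\vartheta_1,R_1)\in\cdot\}\ge c'_\delta\,\kappa_1\otimes\dots\otimes\kappa_B,\qquad x\in\mathsf G_\delta\cap\mathsf X_0 .
\tag{3}
$$

Harris' theorem now gives a unique invariant law $\Xi$ for $P_2$, with $P_{2^k}(x,\cdot)\to\Xi$. Since $\Xi P_a$ is also invariant for $P_2$, it equals $\Xi$. It follows that $\|P_a(x,\cdot)-\Xi\|$ is non-increasing in $a$, and so it tends to zero. $\square$

## B Proof of Proposition 3.2

Until the last step, assume that $t\epsilon^n\to0$.

**Small discrepancies.** We first find a scale $s_t\to0$ for which the measures
$$
\Gamma_{i,t}(w,\cdot)=t\,\mathbb P\{D_\epsilon(U)/s_t\in\cdot\},\qquad U\sim g_i(\cdot|w),
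$$
satisfy, uniformly in $w$,
$$
\Gamma_{i,t}(w,dr)\to\tfrac12L_i(w)\,dr\quad\text{in total variation on compact subsets of }(0,\infty),
\tag{4}
$$
$$
\Gamma_{i,t}(w,[e^k,e^{k+1}])\le Ce^k(1+|k|)^{n-1}\quad\text{for all }k\in\mathbb Z\text{ and all large }t.
\tag{5}
$$
A change of units only alters $s_t$ by a constant factor. We may thus assume that $|U_j-y_{ij}|\le1/2$ and $\epsilon\le1/2$.

Put $H=\log(1/\epsilon)\in(0,\infty]$ and $z_j=-\frac12\log\{\epsilon^2+(U_j-y_{ij})^2\}$. With $\Sigma=\sum_jz_j$, we have $D_\epsilon(U)=e^{-\Sigma}$. On $[0,H]^n$, the vector $z$ has density
$$
e^{-\Sigma}G_w(z)\,\omega(z),\qquad\omega(z)=\prod_j\{1-e^{-2(H-z_j)}\}^{-1/2},
$$
where $G_w(z)$ is the sum of $g_i(\cdot|w)$ over the $2^n$ preimages of $z$. The function $G_w$ is bounded, and the integral of $\omega$ over any unit cube is at most $C$. By (A2), $G_w\omega\to2^nL_i(w)$ uniformly as the distance from $z$ to the faces of $[0,H]^n$ tends to infinity.

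Let $S$ be the density of the image under $\Sigma$ of Lebesgue measure on $[0,H]^n$. Put $m=\min\{\log t,\,nH-\log t\}$, which tends to infinity by hypothesis. The section $\{\Sigma=\log t\}$ lies in a cube of side $m$, and its point on the diagonal is at distance at least $m/n$ from every face. Hence
$$
cm^{n-1}\le S(\log t)\le Cm^{n-1}.
$$
For $n\ge2$, Brunn's theorem on parallel sections of a convex set says that $S^{1/(n-1)}$ is concave on $[0,nH]$. Consequently $S(\log t+o(m))/S(\log t)\to1$. For $n=1$ this is immediate. Define
$$
s_t=e^{-T},\qquad T=\log\{2^{n+1}tS(\log t)\}=\log t+\mathcal O(\log m).
$$
With $r=e^{T-\Sigma}$, the density of $z$ multiplied by $t$ equals
$$
\frac{r\,G_w(z)\,\omega(z)}{2^{n+1}S(\log t)} .
\tag{6}
$$

The slab $\{e^k\le r\le e^{k+1}\}$ lies in a cube of side $\mathcal O(m+|k|)$. It therefore meets $\mathcal O((m+|k|)^{n-1})$ unit lattice cubes, which proves (5).

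Now fix $k$. The part of this slab within a fixed distance of a face meets $\mathcal O(m^{n-2})$ unit cubes if $n\ge2$, and is eventually empty if $n=1$. We may thus replace $G_w\omega$ by $2^nL_i(w)$ in (6), with an $L^1$ error on the slab that tends to zero. The image of the resulting measure under $r$ is
$$
\tfrac12L_i(w)\,\frac{S(T-\log r)}{S(\log t)}\,dr ,
$$
which proves (4).

**Convergence from a fixed rescaled state.** Put $r_i=D_\epsilon(u_i)/s_t$. By (1), $(\theta,r)$ is itself a Markov chain, and its transition rule makes sense on all of $\mathsf X$. Write $X_k$ for its state after $k$ sweeps.

The accepted part of move $i$ is $t^{-1}J_i^t$, where $J_i^t$ is (2) with $\frac12L_i(w')\,dr'$ replaced by $\Gamma_{i,t}(w',dr')$. By (4) and (5), for every $K$,
$$
\sup_{x:\,r_i\le K}\|J_i^t(x;\cdot)-J_i(x;\cdot)\|\to0 .
\tag{7}
$$
Kill both the chain and the process when they leave $\{\max_ir_i\le K\}$. The killed process has a bounded generator $\mathcal A$. By (7), one killed sweep equals $I+t^{-1}\{\mathcal A+o(1)\}$ in the operator norm on bounded functions. If $k/t\to s$, its $k$th power converges in norm to $e^{s\mathcal A}$. Letting $K\to\infty$ and using non-explosion, we obtain
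$$
\|\mathbb P_x(X_k\in\cdot)-\mathbb P_x\{(\vartheta_s,R_s)\in\cdot\}\|\to0,\qquad x\in\mathsf X_0 .
\tag{8}
$$

**Tightness.** The actual starting point has $r_i\to\infty$, so (8) does not apply to it directly. Fix $i$ and $z>0$, and set
$$
b(a)=\limsup_{t\to\infty}\ \sup_{x\in\mathsf X}\ \sup_{k\ge at}\ \mathbb P_x(r_i>z\text{ after }k\text{ sweeps}).
$$
Let $a\ge1/z$. For large $t$, two bounds hold with constants independent of $a$:

- If $r_i>1/a$, move $i$ brings $r_i$ into $(0,1/a]$ with probability at least $c/(at)$. This follows from (4), since such a proposal is accepted with probability at least $\min(1,\rho_i)$.
- If $r_i\le1/a$, move $i$ is accepted with probability at most $C/(at)$, by (7).

The probability $p_k$ that $r_i\le1/a$ after $k$ sweeps therefore satisfies
$$
p_{k+1}\ge\Big(1-\frac C{at}\Big)p_k+\frac c{at}(1-p_k).
$$
Hence $p_k\ge c_0>0$ for all $k\ge at/3$, where $c_0$ does not depend on $a$ or on the starting point.

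Let $\gamma\in(0,1/2)$ and $k\ge at$. Condition on the state $\lceil\gamma at\rceil$ sweeps before sweep $k$. If $r_i\le1/a$ at that time, block $i$ moves in the remaining sweeps with probability at most $C\gamma+o(1)$. Thus
$$
b(a)\le(1-c_0)\,b(\gamma a)+C\gamma .
$$
Iterating gives $b(a)\le(1-c_0)^j+C\gamma/c_0$ whenever $\gamma^jaz\ge1$. Taking $\gamma$ small and $j$ large, we find a function $\chi$ with $\chi(K)\to0$ as $K\to\infty$ such that, for every $a\in(0,1)$,
$$
\limsup_{t\to\infty}\mathbb P\big(\max_ir_i>K/a\text{ after }\lceil at\rceil\text{ sweeps}\big)\le\chi(K).
\tag{9}
$$

**Proof of part 1.** Fix $a$ and $K$, and let $k=\lceil at\rceil$. For large $t$, every initial $r_i$ exceeds $K/a$. On the event that $\max_ir_i\le K/a$ after sweep $k$, each block therefore holds one of its $k$ past proposals.

Given the past, a proposal for block $i$ has law at most $Ct^{-1}dw\,\Gamma_{i,t}(w,dr)$. Summing over the $k^B$ choices of proposals, the law of $X_k$ restricted to this event is at most
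$$
\prod_{i=1}^BC\,\frac kt\,dw_i\,\Gamma_{i,t}(w_i,dr_i)\,\mathbf 1\{r_i\le K/a\}.
$$
By (4) and (5), this measure converges in total variation. In the variable $\bar r=ar$, its limit is $C'L(\theta)\,d\theta\,d\bar r$ on $\Theta\times(0,K]^B$, where $C'$ does not depend on $a$.

By scaling, the process started from $(\theta,\bar r/a)$ has law $P_{1/a}((\theta,\bar r),\cdot)$ at time $1-a$. The Markov property, (8), (9) and dominated convergence give
$$
\limsup_{t\to\infty}\|\mathbb P(X_t\in\cdot)-\Xi\|\le2\chi(K)+C'\int_{\Theta\times(0,K]^B}\|P_{1/a}((\theta,\bar r),\cdot)-\Xi\|\,L(\theta)\,d\theta\,d\bar r .
$$
Let $a\to0$, using Proposition 3.1, and then let $K\to\infty$. The law of $X_t$ converges to $\Xi$, so the law of $\theta_t$ converges to $\nu$.

For the second assertion, choose $K$ with $\Xi(A\times(0,K]^B)>0$. Apply the convergence just proved with $\lfloor at\rfloor$ in place of $t$. From any state in $A\times(0,K]^B$, (7) shows that all moves in the next $t$ sweeps are rejected with probability at least $e^{-CK/a}$, for large $t$.

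**Proof of part 2.** Now let $\kappa_i$ be the normalized restriction of $g_i(u|w)\,dw\,du$ to $\{\max_j|u_j-y_{ij}|\le\epsilon\}$. On this set $K_\epsilon\ge2^{-n}$, while $K_\epsilon\le1$ everywhere. For small $\epsilon$, the accepted part of move $i$ therefore dominates $c\epsilon^n\kappa_i$ from every state. When block $i$ lies in this set, move $i$ is accepted with probability at most $C\int K_\epsilon(y_i,u)\,du\le C\epsilon^n$.

Repeat the argument for (3) over $N=\lceil\epsilon^{-n}\rceil$ sweeps, with independent coins of success probability $c\epsilon^n$ in place of the clocks. With probability bounded away from zero, each block is reset exactly once. Given the coins and the draws, no block moves after its reset with probability at least $(1-C\epsilon^n)^{BN}\ge c$. So the $N$-sweep kernel dominates $c'\bigotimes_i\kappa_i$ from every state, with $c'$ independent of $\epsilon$.

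The distance to the invariant law $\eta_\epsilon$ after $t$ sweeps is thus at most $2(1-c')^{\lfloor t/N\rfloor}$, which tends to zero. Finally, (A2) and dominated convergence show that $\epsilon^{-n}\int K_\epsilon(y_i,u)g_i(u|w)\,du$ converges uniformly in $w$ to a constant multiple of $L_i(w)$. Hence the $\theta$-marginal of $\eta_\epsilon$ converges to $\eta_\infty$. $\square$

## C Proof of Proposition 3.3

**Part 1.** Put $Z=\int\sqrt{q\pi}\,L\,d\theta$ and $\xi=Zr\sqrt{q(\theta)/\pi(\theta)}$. In the variables $(\theta,\xi)$, the rate (2) is
$$
Z^{-1}\sqrt{q(w')\pi(w')}\,L(w')\,dw'\ \times\ \tfrac12\min\{1,\xi^2/\xi'^2\}\,d\xi' .
$$
The successive parameter values are independent draws from the first factor, and they are independent of the jump times. The first jump occurs in finite time, so this factor is $\nu$.

**Part 2.** Put $\xi_i=L_i(w_i)r_i$, and write $\tilde\eta$ also for the density of $\tilde\eta$. The rate (2) becomes
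$$
\tfrac12\,q_i(\theta,w')\min\Big\{1,\ \beta_i^2\frac{\xi_i^2}{\xi'^2}\Big\}\,dw'\,d\xi',\qquad
\beta_i^2=\frac{\tilde\eta(\theta')q_i(\theta',w_i)}{\tilde\eta(\theta)q_i(\theta,w')} .
\tag{10}
$$
This involves only the proposals and $\tilde\eta$. The same is then true of $\nu$, which is the limit law of $\vartheta_s$.

**An approximate solution.** For parts 3 and 4, we compare the law of the process with an explicit approximate solution of its forward equation. This is an $L^2$ version of the relative entropy method [16]. All constants below depend on the proposals only through upper and lower bounds on the $\beta_i$. In part 4, these bounds do not depend on $\sigma$.

The rates (10) are reversible for $\tilde\mu=\tilde\eta(d\theta)\prod_i\xi_i^{-2}d\xi_i$. Define
$$
\psi(v)=1-(1+v)e^{-v},\qquad\phi_s(\xi)=\prod_{i=1}^Bs^{-1}\psi(s\xi_i),\qquad s\ge1 .
$$
The function $\psi$ is increasing and is comparable to $\min(v^2,1)$. It satisfies
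$$
\int_0^a\psi(v)\,dv=a-2+(2+a)e^{-a},\qquad\int_a^\infty\frac{\psi(v)}{v^2}\,dv=\frac{1-e^{-a}}a .
$$
In particular, $\phi_s\tilde\mu$ is a probability measure with $\theta$-marginal $\tilde\eta$. These integrals also give
$$
\tfrac12\int_0^\infty\min\{1,a^2/v'^2\}\,\psi(v')\,dv'=a-1+e^{-a}.
\tag{11}
$$
Consequently,
$$
\Phi(\beta,v):=\tfrac12\int_0^\infty\min\Big\{1,\frac{\beta^2v^2}{v'^2}\Big\}\{\psi(v')-\psi(v)\}\,dv'=e^{-\beta v}-1+\beta v(1+v)e^{-v}.
$$

The generator of block $i$ maps $s^{-1}\psi(s\xi_i)$ to $s^{-2}\int q_i(\theta,w')\Phi(\beta_i,s\xi_i)\,dw'$. The derivative of $s^{-1}\psi(s\xi_i)$ in $s$ is $s^{-2}\Phi(1,s\xi_i)$. For $\beta$ in a compact subset of $(0,\infty)$, both
$$
\partial_\beta\Phi=v\{(1+v)e^{-v}-e^{-\beta v}\}\quad\text{and}\quad\partial_\beta^2\Phi=v^2e^{-\beta v}
$$
are at most $C\psi(v)$ in absolute value.

To work with bounded rates, restrict to $\mathsf D=\{\max_i\xi_i\le K\}$ by suppressing the jumps that leave it. Call the resulting generator $\mathcal L$. The suppressed jumps of block $i$ have rate at most $C\xi_i^2/K$, and they change $\psi(s\xi_i)$ by at most $1-\psi(s\xi_i)$. Since $v^2\{1-\psi(v)\}\le C\psi(v)$, Taylor's formula in $\beta$ shows that $\mathcal R_s=(\mathcal L-\partial_s)\phi_s$ satisfies
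$$
|\mathcal R_s|\le C(\Delta+K^{-1})\frac{\phi_s}s\quad\text{on }\mathsf D,
\tag{12}
$$
where
$$
\Delta=\max_i\sup_\theta\Big\{\Big|\int q_i(\beta_i-1)\,dw'\Big|+\int q_i(\beta_i-1)^2\,dw'\Big\}.
$$

Start the restricted process at time $1$ from the measure $\mathbf 1_{\mathsf D}\phi_1\tilde\mu$, and let $p_s$ be its density at time $s$ with respect to $\tilde\mu$. By reversibility, $\partial_sp_s=\mathcal Lp_s$. Hence, on $\mathsf D$,
$$
\partial_s(p_s-\phi_s)=\mathcal L(p_s-\phi_s)+\mathcal R_s,\qquad p_1=\phi_1 .
\tag{13}
$$
The right side of (11) is at most $a^2/2$, so $\mathcal L$ is a bounded operator for the norm $\sup_{\mathsf D}|p|/\phi_1$. Thus $p_s/\phi_s$ and its time derivative are bounded, locally uniformly in $s$. This justifies the differentiation below.

As $K\to\infty$, non-explosion shows that $p_s\tilde\mu$ converges in total variation to the law of the unrestricted process. By Proposition 3.1, the $\theta$-marginal of that law tends to $\nu$ as $s\to\infty$. Therefore
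$$
\|\nu-\tilde\eta\|\le\limsup_{s\to\infty}\ \limsup_{K\to\infty}\int_{\mathsf D}|p_s-\phi_s|\,d\tilde\mu .
\tag{14}
$$

**Part 3.** Here $\beta_i=1$, so $\Delta=0$. The semigroup of $\mathcal L$ is a contraction in $L^1(\tilde\mu)$. By (12) and (13), the integral in (14) is at most $CK^{-1}\log s$. Hence $\nu=\tilde\eta$.

**A Poincaré inequality for part 4.** Let $q$ be the density of the Gaussian step on $\mathbb T^d$, and let $Z\ge2+1/\sigma$. We claim that every bounded $F$ on $\mathbb T^d\times(-\infty,Z]$ satisfies
$$
\inf_a\iint(F-a)^2e^{-|z|}\,dw\,dz\le\frac C\sigma\int_0^Z\!\!\int_{-\infty}^Ze^{-|z-z'|}\Big[\iint q(w,w')\{F(w',z')-F(w,z)\}^2dw\,dw'\Big]dz'\,dz .
\tag{15}
$$
The constant has order $1/\sigma$, whereas the random walk alone would give $1/\sigma^2$. This gain is what allows the error (12) to be absorbed.

Expand $F$ in a Fourier series in $w$, with coefficients $F_k(z)$, and put $m_k=e^{-\sigma^2|k|^2/2}$. The square bracket in (15) equals
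$$
\sum_k\Big[m_k|F_k(z')-F_k(z)|^2+(1-m_k)\{|F_k(z')|^2+|F_k(z)|^2\}\Big].
$$
This is at least
$$
\sum_k\Big[\tfrac14|F_k(z')-F_k(z)|^2+c\sigma^2\mathbf 1\{k\ne0\}|F_k(z)|^2\Big].
\tag{16}
$$

For a function $G$ of $z$, write
$$
\mathcal E_0(G)=\int_0^Z\!\!\int_{-\infty}^Ze^{-|z-z'|}|G(z')-G(z)|^2\,dz'\,dz .
$$
Split $[0,Z]$ into consecutive unit intervals $I_0,I_1,\dots$, adding any remainder to the last one. Let $a_j$ be the mean of $G$ on $I_j$. Jensen's inequality gives
$$
\int_{-\infty}^0|G-a_0|^2e^z\,dz+\sum_j\int_{I_j}|G-a_j|^2\,dz+\sum_j|a_{j+1}-a_j|^2\le C\mathcal E_0(G).
$$
By Cauchy–Schwarz, $|a_j-a_0|^2\le Cj\,\mathcal E_0(G)$. Since $\sum_jje^{-j}<\infty$, it follows that
$$
\int_{-\infty}^Z|G-a_0|^2e^{-|z|}\,dz\le C\mathcal E_0(G).
\tag{17}
$$
Averaging $|a_0|^2\le2|a_j-a_0|^2+2|a_j|^2$ over $0\le j<\lceil1/\sigma\rceil$ also gives
$$
|a_0|^2\le\frac C\sigma\Big\{\mathcal E_0(G)+\sigma^2\int_0^Z|G|^2\,dz\Big\}.
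\tag{18}
$$
Apply (17) to $F_0$, and apply both (17) and (18) to each $F_k$ with $k\ne0$. Summing over $k$ and using (16) proves (15).

**Part 4.** The proposal is symmetric, so $\beta_i=\ell(\theta')/\ell(\theta)$ with $\ell=\sqrt\pi\,L$. This function is positive and twice continuously differentiable, and hence $\Delta\le C\sigma^2$. It suffices to treat small $\sigma$. Take $K\ge e^{2+1/\sigma}$, so that (12) gives $|\mathcal R_s|\le C\sigma^2\phi_s/s$.

Put $f=p_s/\phi_s-1$ and $E(s)=\int_{\mathsf D}f^2\phi_s\,d\tilde\mu$. By (13) and reversibility,
$$
E'(s)=-\mathcal D_s(f)+\int_{\mathsf D}(2f+f^2)\mathcal R_s\,d\tilde\mu,\qquad
\mathcal D_s(f)=\int_{\mathsf D}\{\mathcal L(f^2)-2f\mathcal Lf\}\,\phi_s\,d\tilde\mu .
\tag{19}
$$
The expression in braces is the integral of the squared increment of $f$ against the jump rates.

Use the coordinates $z_i=\log(s\xi_i)$, which range over $(-\infty,Z]$ with $Z=\log(sK)$. Up to constant factors above and below, $\phi_s\tilde\mu$ is the product of the measures $e^{-|z_i|}dw_i\,dz_i$. In the same sense, block $i$ jumps at rate
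$$
s^{-1}q(w_i,w')\,e^{z_i}e^{-|z'-z_i|}\,dw'\,dz' .
$$
The variance under a product probability measure is at most the sum of the expected one-block conditional variances. Applying (15) to each block therefore gives
$$
s\,\mathcal D_s(f)\ge c\sigma\inf_a\int_{\mathsf D}(f-a)^2\phi_s\,d\tilde\mu\ge c\sigma\{E(s)-CK^{-2}\}.
$$
The last inequality holds because $p_s$ and $\phi_s$ both have mass in $[1-B/K,1]$ on $\mathsf D$, so that $|\int_{\mathsf D}f\phi_s\,d\tilde\mu|\le B/K$.

Substituting in (19), we obtain for small $\sigma$
$$
sE'(s)\le-c\sigma E(s)+C\sigma K^{-2}+C\sigma^2\{E(s)^{1/2}+E(s)\}\le-\tfrac12c\sigma E(s)+C\sigma^3 .
$$
Since $E(1)=0$, it follows that $E(s)\le C\sigma^2$ for all $s\ge1$. The integral in (14) is at most $E(s)^{1/2}$, and so $\|\nu-\tilde\eta\|\le C\sigma$. $\square$
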